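\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ws}{w^{\star}}
\newcommand{\vol}{\mathrm{vol}}

\title{Tight Risk Bounds for Exp-concave Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that \emph{every} empirical risk minimizer of a Lipschitz exp-concave loss over a compact convex subset of $\R^d$ has excess risk $O((d+\log(1/\delta))/n)$ with probability $1-\delta$. Earlier bounds for empirical risk minimization lost a factor of $\log n$, even in expectation, unless the loss was smooth or had further structure. A matching lower bound identifies the worst-case risk up to a universal constant, including its dependence on the curvature, the range and the Lipschitz constant of the loss. We also give a bound in Hilbert space, in terms of the effective dimension of the gradients at the optimum and an entropy term. As a by-product, we remove the remaining logarithmic factor from the sample complexity of empirical risk minimization in stochastic convex optimization, which is therefore $\Theta(d/\epsilon+1/\epsilon^2)$.
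\end{abstract}

\section{Introduction}

Exp-concavity is a standard condition under which the excess risk of a learner can decay as $1/n$ rather than $1/\sqrt n$ (\cite{HAK07,MZJ15}). It asks for curvature only along the gradient, so it covers many losses that are not strongly convex. The most common way to learn with such a loss is \emph{empirical risk minimization} (ERM). A guarantee that holds for all approximate empirical minimizers is especially useful, because it leaves the choice of the optimization method free.

The known analyses of ERM in this setting are of two kinds. A union bound over a fine net applies to every Lipschitz exp-concave loss, but yields the rate $d\log n/n$ (\cite{Mehta17}). Arguments based on stability or on local norms reach $d/n$, but need smoothness or a quadratic form that governs both the curvature and the increments of the loss (\cite{KL15,GSS18,PZ23}). The gap matters, since in binary classification a logarithmic factor does separate the worst empirical minimizer from the best learner (\cite{Hanneke16}). This leaves two questions.
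\begin{enumerate}
\item \textbf{Optimality of generic ERM:} Does every empirical minimizer of a Lipschitz exp-concave loss attain the rate $(d+\log(1/\delta))/n$? This question arose in the line of work \cite{KL15,Mehta17}, and was answered in \cite{PZ23} under an additional geometric assumption. To our knowledge, the general case has been open even for the expected risk.
\item \textbf{The role of the dimension:} For linear prediction with a strongly convex link, $d$ can be replaced by an effective dimension (\cite{Zhang03,AG18}). How far does this extend to losses with no linear structure?
\end{enumerate}
We settle the first question, with matching upper and lower bounds. For the second, we show that the effective dimension governs the risk up to an additive entropy term, and that this term cannot be dropped.

\subsection{Problem setting}
Let $\W\subseteq\R^d$ be compact and convex, with $d\ge1$, and let $z,z_1,\ldots,z_n$ be drawn independently from an unknown distribution. Given a loss $f(w,z)$, measurable in $z$, define
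\[
F(w)=\E[f(w,z)]+\psi(w),\qquad \hat F(w)=\frac1n\sum_{i=1}^nf(w,z_i)+\psi(w).
\]
Here $\psi$ is any continuous convex regularizer, and the main case is $\psi=0$. We fix a minimizer $\ws$ of $F$ over $\W$. An \emph{empirical minimizer} is any minimizer of $\hat F$ over $\W$. Only differences of losses matter, so we may subtract from $f$ its value at a fixed point of $\W$. Under our assumptions all expectations are then finite.

\begin{defn}
Let $\alpha\ge0$ and $0<B\le M$. The loss is \emph{$(\alpha,B,M)$-regular} if, for every $z$, the function $f(\cdot,z)$ is convex on $\W$, the function $e^{-\alpha f(\cdot,z)}$ is concave on $\W$, and
\begin{equation}\label{eq:regular}
|f((1-\tau)w+\tau w',z)-f(w,z)|\le\min\{B,\tau M\}
\end{equation}
for all $w,w'\in\W$ and $\tau\in[0,1]$.\footnote{This makes the losses uniformly Lipschitz, so minimizers exist and all suprema below are measurable. Indeed, suppose that $\W$ contains a ball of radius $\rho$ around $c$, relative to its affine hull, and that $\|w-w'\|=\tau\rho$ with $\tau\le1$. Then $(1-\tau)w+\tau c=(1-\tau)w'+\tau c'$ for some $c'\in\W$, and hence $|f(w,z)-f(w',z)|\le2\tau M$.}
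\end{defn}

Thus $B$ bounds the range of the loss and $M$ bounds its slope. If the loss is $G$-Lipschitz in some norm in which $\W$ has diameter $D$, then \eqref{eq:regular} holds with $B=M=GD$. The case $\alpha=0$ is that of general convex losses.

\begin{example}\label{ex:losses}
Suppose that $|y|\le1$ and that all predictions $w^\top x$ lie in $[-2,2]$. The squared hinge loss $(1-yw^\top x)_+^2$ is $(1/18,9,24)$-regular. So is the adversarial square loss $\sup_{x'\in U(x)}(w^\top x'-y)^2$, for any perturbation sets $U(x)$ that respect the bound on the predictions, because regularity is preserved by suprema. The first loss is not strongly convex in the prediction. The second is in general neither smooth nor a function of a single linear form.
\end{example}

\paragraph{Notation:}
We write $P$ for expectation over $z$ and $P_n$ for the sample average, and often omit the argument $z$. The excess risk and its empirical version are
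\[
\Ex(w)=F(w)-F(\ws),\qquad\hat\Ex(w)=\hat F(w)-\hat F(\ws),
\]
and $K_r=\{w\in\W:\Ex(w)\le r\}$. The letter $C$ denotes a universal constant that may change between occurrences. We read $1/0$ as $+\infty$.

\subsection{Main Results}

\subsubsection{Tight bounds in finite dimension}
For $s\ge d$ define
\begin{equation}\label{eq:rate}
\epsilon_n(s)=\min\left\{\frac{s}{\alpha n},\,B\sqrt{\frac sn}\right\}+\frac{B\,(s+d\log(M/B))}{n}.
\end{equation}

\begin{thm}\label{thm:upper}
Let the loss be $(\alpha,B,M)$-regular, let $\delta\in(0,1)$, and set $s=d+\log(1/\delta)$. With probability at least $1-\delta$, all $w\in\W$ satisfy
\[
F(w)-F(\ws)\le2\Big(\hat F(w)-\min_{\W}\hat F\Big)+C\epsilon_n(s).
\]
In particular, if the loss is $\alpha$-exp-concave and $G$-Lipschitz, and $\W$ has diameter $D$, then on this event every empirical minimizer $\hat w$ satisfies
\[
F(\hat w)-F(\ws)\le C\left(\frac1\alpha+GD\right)\frac{d+\log(1/\delta)}{n}.
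\]
\end{thm}

The previous bound at this level of generality (\cite{Mehta17}) is of order
\[
\left(\frac1\alpha+B\right)\frac{d\log(GDn)+\log(1/\delta)}{n}.
\]
In Theorem~\ref{thm:upper} the logarithm contains no $n$ and does not multiply $1/\alpha$. The next theorem, proved in Appendix~\ref{sec:lower}, shows that each remaining term is needed.

\begin{thm}\label{thm:lower}
Let $d\ge2$, $n\ge1$, $0<B\le M$, $0\le\alpha\le1/B$ and $0<\delta\le1/72$, and set $s=d+\log(1/\delta)$. There is a problem in $\R^d$ with an $(\alpha,B,M)$-regular loss and $\psi=0$ for which, with probability at least $\delta$, some empirical minimizer $\hat w$ satisfies
\[
F(\hat w)-F(\ws)\ge\frac1C\min\{B,\epsilon_n(s)\}.
\]
\end{thm}

When $\psi=0$ the excess risk is at most $B$. Hence, in this range of parameters, the worst-case risk of ERM is $\Theta(\min\{B,\epsilon_n(s)\})$.

\subsubsection{Bounds in terms of the effective dimension}\label{sec:hilbertSetting}
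In this part $\W$ is a closed convex subset of a separable Hilbert space, of diameter at most $D$. Let $|\cdot|_\circ$ be a continuous seminorm in which $\W$ has diameter at most $M>0$. We assume that every $f(\cdot,z)$ is convex and $1$-Lipschitz with respect to $|\cdot|_\circ$ on the whole space.\footnote{A loss with these properties on $\W$ can be extended by $w\mapsto\inf_{u\in\W}\{f(u,z)+|w-u|_\circ\}$.} Let $N(\tau)$ be the smallest size of a subset of $\W$ that is a $\tau$-net of $\W$ in this seminorm, and put
\[
\Gamma_n=\inf_{0<\tau_0\le M}\left\{\tau_0+\frac1n\int_{\tau_0}^M\log N(\tau)\,d\tau\right\}.
\]

Fix a measurable choice of subgradients $g(z)\in\partial f(\ws,z)$ that certifies the optimality of $\ws$, in the sense that
\begin{equation}\label{eq:firstOrder}
L(w):=\langle Pg,w-\ws\rangle+\psi(w)-\psi(\ws)\ge0\qquad\text{for all }w\in\W.
\end{equation}
For differentiable losses, $g(z)=\nabla f(\ws,z)$. In general such a choice exists by the sum rule for subdifferentials, together with the fact that every subgradient of an average of uniformly Lipschitz convex functions on a separable space is an average of subgradients (\cite[Theorem 2.7.2]{Clarke83}). For $\lambda>0$, the \emph{effective dimension} at the optimum is
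\[
d_\lambda=\mathrm{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big),\qquad\Sigma=\E[g(z)\otimes g(z)].
\]

\begin{thm}\label{thm:effective}
In this setting, let every $f(\cdot,z)$ be $\alpha$-exp-concave on $\W$ with $\alpha>0$, and set $\gamma=\min\{\alpha,1/M\}$. Fix $\lambda>0$, $\xi\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\hat w\in\W$ with $\hat F(\hat w)\le\min_\W\hat F+\xi$ satisfies
\[
F(\hat w)-F(\ws)\le C\left(\frac{d_\lambda+\log(2/\delta)}{\gamma n}+\gamma\lambda D^2+\Gamma_n+\xi\right).
\]
\end{thm}

If $\log N(\tau)=O((M/\tau)^p)$ for some $p<1$, then $\Gamma_n=O(M/n)$ and the entropy term is absorbed by the first term. An example is a ball in the space of a fixed Gaussian kernel on a fixed cube, with any loss that is Lipschitz in the supremum norm. There $\log N(\tau)$ is polylogarithmic in $1/\tau$ (\cite{Zhou02}). This covers the kernel versions of both losses in Example~\ref{ex:losses}.

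In $\R^d$ we have $N(\tau)\le(3M/\tau)^d$ for $\tau\le M$, and so
\begin{equation}\label{eq:gammaFinite}
\Gamma_n\le 3Md/n.
\end{equation}
A term of this size is unavoidable when $d\le n$. The problem in Appendix~\ref{sec:caps} with $B=M$ has $\Sigma=0$, yet some empirical minimizer has excess risk of order $Md/n$.

\paragraph{Implications for stochastic convex optimization}
The same argument gives a sharp bound with no curvature assumption.

\begin{thm}\label{thm:sco}
Let $\W\subseteq\R^d$ have Euclidean diameter $D$, let the losses be convex and $G$-Lipschitz in the Euclidean norm, and let $\psi=0$. With probability at least $1-\delta$, every empirical minimizer satisfies
\[
F(\hat w)-F(\ws)\le CGD\left(\frac dn+\sqrt{\frac{\log(2/\delta)}{n}}\right).
\]
\end{thm}

For $G=D=1$ and constant $\delta$, it follows that $O(d/\epsilon+1/\epsilon^2)$ samples suffice for every empirical minimizer. This matches the lower bound of \cite{Feldman16}, and removes the factor $\log(1/\epsilon)$ from the upper bound of \cite{CLY24}.

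\section{Related work}

\subsection{Exp-concave empirical risk minimization}
Koren and Levy \cite{KL15} used stability to prove the rate $d/n$ in expectation for regularized ERM with smooth losses. Gonen and Shalev-Shwartz \cite{GSS18} obtained this rate for linear prediction with a strongly convex and Lipschitz link. Mehta \cite{Mehta17} gave the high-probability bound quoted above. He also showed that a bound in expectation can be turned into $O(d\log(1/\delta)/n)$ by training on several subsamples and validating. Yang, Li and Zhang \cite{YLZ18} allowed arbitrary convex regularizers, again with a factor $\log n$.

The closest result is due to Puchkin and Zhivotovskiy \cite{PZ23}. They prove the rate $(d+\log(1/\delta))/n$ for ERM when, on every sample, strong convexity and Lipschitz continuity hold with respect to a common Euclidean seminorm. This excludes losses that are flat on an open set without being constant, such as the squared hinge loss. For strongly convex losses, the factor $\log n$ in the bound of \cite{KZ21} was recently removed in \cite{NN26}. These results rely on strong convexity or quadratic growth, which exp-concavity does not provide.

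\paragraph{Online methods}
Online-to-batch conversion of the Online Newton Step \cite{HAK07} gives the rate $d\log n/n$, for a predictor that is not an empirical minimizer. Mahdavi, Zhang and Jin \cite{MZJ15} gave a high-probability analysis of a variant, and an $\Omega(d/n)$ lower bound for all learners.

\subsection{Effective dimension and general convex losses}
Effective-dimension bounds for kernel methods go back to \cite{Zhang03} and to the theory of local Rademacher complexities \cite{BBM05}. Agarwal and Gonen \cite{AG18} proved such a bound in expectation for regularized linear prediction with a strongly convex link, by summing ridge leverage scores. Their bound has no entropy term, so Theorem~\ref{thm:effective} does not subsume it. Ours needs no linear structure and no regularization, and holds with high probability.

The sample complexity of ERM for general convex losses was studied in \cite{SSSS09,Feldman16,CLY24}. We take from Carmon, Livni and Yehudayoff \cite{CLY24} the decomposition of the loss into a linear term and a nonnegative Bregman remainder. They control the remainder with a net at a single scale, which is the source of their logarithm. Our first lower bound construction is a variant of Feldman's \cite{Feldman16}.

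\section{Preliminaries}

\subsection{Concentration}
We use three standard inequalities (see \cite{BLM13}). Let $u>0$.
\begin{itemize}
\item \textbf{Bernstein.} If $|X|\le b$ and $PX^2\le v$, then with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bernstein}
|(P_n-P)X|\le\sqrt{2vu/n}+bu/n.
\end{equation}
\item \textbf{Chernoff.} For an event $A$, with probability at least $1-e^{-u}$ we have $P_n(A)\ge P(A)-\sqrt{2P(A)u/n}$, and therefore
\begin{equation}\label{eq:chernoff}
P(A)\le2P_n(A)+2u/n.
\end{equation}
\item \textbf{Talagrand--Bousquet} \cite{Bousquet02}. Let $Z=\sup_X(P-P_n)X$, where $X$ ranges over a countable class with $|X|\le b$ and $PX^2\le v$. With probability at least $1-e^{-u}$,
\begin{equation}\label{eq:bousquet}
Z\le2\E Z+\sqrt{2vu/n}+3bu/n.
\end{equation}
\end{itemize}

\subsection{Curvature}
Exp-concavity enters our upper bounds only through the following lemma. Both parts are known, up to constants (\cite{HAK07,Mehta17}).

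\begin{lem}\label{lem:curvature}
Let $\phi$ be $\alpha$-exp-concave on a convex set containing $x$ and $y$, and let $0<\gamma\le\alpha$.
\begin{enumerate}
\item If $\gamma|\phi(x)-\phi(y)|\le1$, then
\[
\frac{\phi(x)+\phi(y)}2-\phi\Big(\frac{x+y}2\Big)\ge\frac\gamma{16}(\phi(x)-\phi(y))^2.
\]
\item If $\gamma|a|\le1$ and $\phi(x+\theta(y-x))\ge\phi(x)+\theta a$ for all $\theta\in[0,1]$, then
\[
\phi(y)\ge\phi(x)+a+\gamma a^2/4.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The function $e^{-\gamma\phi}=(e^{-\alpha\phi})^{\gamma/\alpha}$ is concave. Hence the left side in the first claim is at least $\gamma^{-1}\log\cosh(\gamma(\phi(x)-\phi(y))/2)$, and $\log\cosh v\ge v^2/4$ for $|v|\le1$.

For the second claim, concavity gives $1-\theta+\theta e^{-\gamma(\phi(y)-\phi(x))}\le e^{-\gamma\theta a}$. Subtract $1$, divide by $\theta$ and let $\theta\to0$. This gives $e^{-\gamma(\phi(y)-\phi(x))}\le1-\gamma a$. Finally, $1-v\le e^{-v-v^2/4}$ for $|v|\le1$.
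\end{proof}

\section{Tight Risk Bound using Chaining along Homothets}

To avoid a factor $\log n$, we must discretize the sublevel set $K_r$ with a number of points that does not grow as $r\to0$. This set need not be small in any fixed norm, and a loss may rise steeply near its boundary. We therefore measure distances by the shape of the set itself. Each step of our chain moves a point $x$ into a small homothetic copy $(1-\tau)x+\tau K_r$. Along such a step, the change of the loss is a small term plus a nonnegative term, and the variance of the latter is controlled by its mean.

For points $x,c$ and $\tau\in[0,1]$, define the \emph{Jensen gap}
\[
J_\tau(x,c)=(1-\tau)f(x)+\tau f(c)-f((1-\tau)x+\tau c).
\]
This is a nonnegative function of $z$. We derive Theorem~\ref{thm:upper} from the following bound, which makes no use of exp-concavity.

\begin{thm}\label{thm:chain}
Let the loss be $(0,B,M)$-regular, let $K\subseteq\W$ be compact and convex, and let $w_0\in K$. Suppose that for all $x,c\in K$ and $\tau\in[0,1]$,
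\begin{equation}\label{eq:chainAssumption}
P(f(x)-f(c))^2\le\sigma^2\qquad\text{and}\qquad PJ_\tau(x,c)\le r.
\end{equation}
Let $s\ge d$ and $Q=s+d\log(M/B)$. With probability at least $1-e^{-s}$,
\[
\sup_{w\in K}|(P_n-P)(f(w)-f(w_0))|\le C\left(\sigma\sqrt{\frac sn}+\sqrt{\frac{rBQ}n}+\frac{BQ}n\right).
\]
\end{thm}

\begin{proof}\textbf{(of Theorem \ref{thm:upper})}
We first check \eqref{eq:chainAssumption} for $K=K_r$. Since $\psi$ is convex, all $x,c\in K_r$ satisfy
\[
PJ_\tau(x,c)\le(1-\tau)\Ex(x)+\tau\Ex(c)-\Ex((1-\tau)x+\tau c)\le r.
\]
If $\alpha>0$, the first part of Lemma~\ref{lem:curvature} with $\gamma=\min\{\alpha,1/B\}$ gives
\[
P(f(x)-f(c))^2\le\frac{16}\gamma PJ_{1/2}(x,c)\le16\left(\frac1\alpha+B\right)r.
\]
For every $\alpha\ge0$ we may thus take $\sigma^2=\min\{B^2,16(1/\alpha+B)r\}$.

If the minimum in \eqref{eq:rate} equals $B\sqrt{s/n}$, then $\sigma\sqrt{s/n}\le\epsilon_n(s)$. Otherwise $\epsilon_n(s)\ge(1/\alpha+B)s/n$, and so $\sigma\sqrt{s/n}\le4\sqrt{r\epsilon_n(s)}$. In both cases $BQ/n\le\epsilon_n(s)$. Apply Theorem~\ref{thm:chain} with $w_0=\ws$. It gives a universal $C_0$ such that for every $r>0$ and every $s\ge d$, with probability at least $1-e^{-s}$,
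\begin{equation}\label{eq:local}
\sup_{w\in K_r}|\hat\Ex(w)-\Ex(w)|\le C_0\left(\sqrt{r\epsilon_n(s)}+\epsilon_n(s)\right).
\end{equation}

Now let $s=d+\log(1/\delta)$, and choose $C_1$ with $C_0(\sqrt{C_1}+1)\le C_1/4$. For each integer $k\ge0$, apply \eqref{eq:local} with the parameters $r_k=2^kC_1\epsilon_n(s)$ and $2^ks$. Since $\epsilon_n(2^ks)\le2^k\epsilon_n(s)$, the right side is at most $r_k/4$. The total failure probability is at most
\[
\sum_{k\ge0}e^{-2^ks}\le2e^{-s}\le\delta.
\]
Given $w\in\W$, take the least $k$ with $w\in K_{r_k}$. Either $k=0$ or $r_k<2\Ex(w)$, and therefore
\[
|\hat\Ex(w)-\Ex(w)|\le\frac{\Ex(w)}2+\frac{r_0}4.
\]
It follows that $\Ex(w)\le2\hat\Ex(w)+r_0/2$. Since $\hat\Ex(w)\le\hat F(w)-\min_\W\hat F$, this proves the first claim. The second is the case $B=M=GD$.
\end{proof}

The proof of Theorem~\ref{thm:chain} rests on two lemmas. The first provides a small set that meets all the homothetic copies. It uses the classical fact that a convex body contains a large centrally symmetric body (\cite{Stein56}), whose proof we include.

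\begin{lem}\label{lem:pierce}
Let $K\subseteq\R^d$ be nonempty, compact and convex, and let $\tau\in(0,1]$. There is a set $V\subseteq K$ with $|V|\le(4/\tau)^d$ that intersects $(1-\tau)x+\tau K$ for every $x\in K$.
\end{lem}

\begin{proof}
The claim is clear if $K$ is a point. Otherwise, pass to the affine hull of $K$, of dimension $m\le d$. By Fubini's theorem and convexity,
\[
\int_K\vol(K\cap(2c-K))\,dc=\int_K\vol\Big(\frac{y+K}2\Big)\,dy=2^{-m}\vol(K)^2.
\]
So for some $c\in K$ the convex body $U=(K-c)\cap(c-K)$ satisfies
\[
U=-U,\qquad c+U\subseteq K,\qquad\vol(U)\ge2^{-m}\vol(K).
\]
Let $\|\cdot\|_U$ be the norm with unit ball $U$. Let $V$ be a maximal subset of $(1-\tau)K+\tau c$ whose pairwise distances in this norm exceed $\tau$. The sets $v+(\tau/2)U$, for $v\in V$, are disjoint and lie in $(1-\tau)K+\tau(c+U)\subseteq K$. Comparing volumes gives $|V|\le(4/\tau)^m$.

Let $x\in K$. By maximality, some $v\in V$ is within distance $\tau$ of $(1-\tau)x+\tau c$. Then $v\in(1-\tau)x+\tau(c+U)\subseteq(1-\tau)x+\tau K$.
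\end{proof}

The second lemma bounds the change of the loss along one step.

\begin{lem}\label{lem:link}
Under the assumptions of Theorem~\ref{thm:chain}, let $x\in K$, let $y\in(1-\tau)x+\tau K$, and put $b=\min\{B,\tau M\}$. Then
\[
|f(x)-f(y)|\le b\qquad\text{and}\qquad P(f(x)-f(y))^2\le2\tau^2\sigma^2+4br.
\]
\end{lem}

\begin{proof}
The first claim is \eqref{eq:regular}. Write $y=(1-\tau)x+\tau c$ with $c\in K$. Then
\[
f(x)-f(y)=\tau(f(x)-f(c))+J_\tau(x,c).
\]
Since $\tau B\le b$, this identity shows that $0\le J_\tau(x,c)\le2b$. Hence
\[
PJ_\tau(x,c)^2\le2b\,PJ_\tau(x,c)\le2br.
\]
The second claim follows by squaring the identity.
\end{proof}

We combine the steps at doubly exponential scales, as in generic chaining (\cite{Talagrand14}).

\begin{proof}\textbf{(of Theorem \ref{thm:chain})}
For integers $j\ge0$ let
\[
s_j=2^js,\qquad\tau_j=e^{-s_j/d},\qquad b_j=\min\{B,\tau_jM\}.
\]
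Let $V_j$ be the set given by Lemma~\ref{lem:pierce} for $\tau_j$. Then $\log|V_j|\le d\log4+s_j$. Since $d\le s$,
\[
\log|V_0|\le3s,\qquad\log(|V_j|\,|V_{j+1}|)\le6s_j.
\]
Call a pair $(x,y)\in V_{j+1}\times V_j$ a \emph{$j$-link} if $y\in(1-\tau_j)x+\tau_jK$. The links do not depend on the sample.

Apply \eqref{eq:bernstein} with $u=8s_j$ to $f(x)-f(y)$ for every $j$-link, using Lemma~\ref{lem:link}. Apply it also with $u=8s$ to $f(y)-f(w_0)$ for every $y\in V_0$. Since $s\ge1$, the total failure probability is at most
\[
2e^{-5s}+2\sum_{j\ge0}e^{-2s_j}\le e^{-s}.
\]
Outside the failure event, all $j$-links satisfy
\begin{equation}\label{eq:linkDeviation}
|(P_n-P)(f(x)-f(y))|\le C\left(\tau_j\sigma\sqrt{\frac{s_j}n}+\sqrt{\frac{rb_js_j}n}+\frac{b_js_j}n\right),
\end{equation}
and all $y\in V_0$ satisfy
\begin{equation}\label{eq:baseDeviation}
|(P_n-P)(f(y)-f(w_0))|\le C\left(\sigma\sqrt{\frac sn}+\frac{Bs}n\right).
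\end{equation}

Fix $w\in K$ and an integer $k\ge1$. We build a chain from the finest scale to the coarsest. Choose $x_k\in V_k\cap((1-\tau_k)w+\tau_kK)$. Then, for $j=k-1,\ldots,0$, choose
\[
x_j\in V_j\cap((1-\tau_j)x_{j+1}+\tau_jK).
\]
Each pair $(x_{j+1},x_j)$ is a $j$-link, and
\[
f(w)-f(w_0)=\big(f(w)-f(x_k)\big)+\sum_{j<k}\big(f(x_{j+1})-f(x_j)\big)+\big(f(x_0)-f(w_0)\big).
\]
The first term is at most $\tau_kM$ in absolute value for every $z$, and this tends to $0$ as $k\to\infty$. The last term is covered by \eqref{eq:baseDeviation}. It remains to sum the right side of \eqref{eq:linkDeviation} over all $j\ge0$.

Since $\tau_j\le e^{-2^j}$, we have $\sum_j\tau_j\sqrt{s_j}\le C\sqrt s$. Let $j_0$ be the least $j\ge0$ with $s_j\ge2d\log(M/B)$, so that $s_{j_0}\le4Q$. For $j\ge j_0$,
\[
b_j\le\tau_jM\le Be^{-s_j/(2d)}\le Be^{-2^{j-1}}.
\]
Consequently,
\[
\sum_{j\ge0}\sqrt{b_js_j}\le\sqrt B\sum_{j<j_0}\sqrt{s_j}+\sqrt{Bs}\sum_{j\ge0}2^{j/2}e^{-2^{j-2}}\le C\sqrt{BQ}.
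\]
Finally, $\sum_jb_js_j\le(\sum_j\sqrt{b_js_j})^2\le CBQ$. These three sums give the three terms of the theorem.
\end{proof}

\section{Effective Dimension Bounds using Linearization}

We now work in the setting of Section~\ref{sec:hilbertSetting}. Following \cite{CLY24}, define the remainder
\[
R(w,z)=f(w,z)-f(\ws,z)-\langle g(z),w-\ws\rangle.
\]
Since $g(z)$ is a subgradient of a $1$-Lipschitz function, $|\langle g(z),v\rangle|\le|v|_\circ$ for every vector $v$. Hence $R(\cdot,z)$ is $2$-Lipschitz with respect to $|\cdot|_\circ$, and $0\le R\le2M$ on $\W$.

\subsection{Reduction to a Linear Process}
The remainder is nonnegative, so we can treat its level sets separately. Deciding whether it exceeds a level $\theta$ requires only a net of radius proportional to $\theta$, and that level contributes to the mean with weight $\theta$. Fine nets therefore receive small weights. At each level we use the usual margin argument based on a net in the supremum norm (see \cite{AB99}).

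\begin{lem}\label{lem:layers}
Let $t>0$ and $\zeta=32\Gamma_n+(40+4t)M/n$. With probability at least $1-e^{-t}$, all $w\in\W$ satisfy $PR(w)\le8P_nR(w)+\zeta$ and
\begin{equation}\label{eq:linearized}
\Ex(w)\le8\hat\Ex(w)+8\langle(P-P_n)g,w-\ws\rangle+\zeta.
\end{equation}
\end{lem}

\begin{proof}
Choose $\tau_0$ that attains the infimum in $\Gamma_n$ up to an additive $M/n$. Let $\theta_j=2^{1-j}M$ for $j\ge0$. Let $k$ be the largest $j\ge1$ with $\theta_j\ge16\tau_0$, or $k=0$ if there is none. In both cases $\theta_k<32\tau_0$. By summing geometric series, every $x\in[0,2M]$ satisfies
\begin{equation}\label{eq:layerCake}
x\le\theta_k+\sum_{j=1}^k\theta_j\mathbf 1\{x>\theta_j\},\qquad\sum_{j\ge1}\theta_j\mathbf 1\{x>\theta_j/2\}\le4x.
\end{equation}

For $1\le j\le k$, fix a $(\theta_j/8)$-net of $\W$ of size $N(\theta_j/8)$. For each point $v$ of this net, apply \eqref{eq:chernoff} to the event $\{R(v)>3\theta_j/4\}$ with
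\[
u_j=\log N(\theta_j/8)+t+j.
\]
The total failure probability is at most $\sum_{j\ge1}e^{-t-j}\le e^{-t}$. Given $w\in\W$, let $v$ be a point of the net within distance $\theta_j/8$. Then $|R(w)-R(v)|\le\theta_j/4$ for every $z$, so
\[
\{R(w)>\theta_j\}\subseteq\{R(v)>3\theta_j/4\}\subseteq\{R(w)>\theta_j/2\}.
\]
Outside the failure event we obtain
\[
P(R(w)>\theta_j)\le2P_n(R(w)>\theta_j/2)+2u_j/n.
\]
Multiply by $\theta_j$, sum over $j$, and use \eqref{eq:layerCake}. This gives
\[
PR(w)\le32\tau_0+8P_nR(w)+\frac2n\sum_{j=1}^k\theta_ju_j.
\]
We have $\sum_{j\ge1}\theta_j(t+j)=2Mt+4M$. Since $N$ is nonincreasing, we also have
\[
\sum_{j=1}^k\theta_j\log N(\theta_j/8)\le16\sum_{j=1}^k\int_{\theta_j/16}^{\theta_j/8}\log N(\tau)\,d\tau\le16\int_{\tau_0}^M\log N(\tau)\,d\tau.
\]
This proves the first claim. For the second, recall $L$ from \eqref{eq:firstOrder} and note that
\begin{align*}
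\Ex(w)&=PR(w)+L(w),\\
\hat\Ex(w)&=P_nR(w)+L(w)-\langle(P-P_n)g,w-\ws\rangle.
\end{align*}
Since $L(w)\ge0$, we get $\Ex(w)\le8(P_nR(w)+L(w))+\zeta$, which is \eqref{eq:linearized}.
\end{proof}

\begin{proof}\textbf{(of Theorem \ref{thm:sco})}
Take $|\cdot|_\circ=G\|\cdot\|$, $M=GD$ and $t=\log(2/\delta)$. The excess risk is at most $GD$, so we may assume $t\le n$. Since $\|g(z)\|\le G$, we have $\E\|(P-P_n)g\|\le G/\sqrt n$. Changing one sample changes this norm by at most $2G/n$. By the bounded differences inequality, with probability at least $1-e^{-t}$,
\[
\|(P-P_n)g\|\le G(1+\sqrt{2t})/\sqrt n.
\]
Substitute this bound, $\hat\Ex(\hat w)\le0$ and \eqref{eq:gammaFinite} into \eqref{eq:linearized}, and use $t/n\le\sqrt{t/n}$.
\end{proof}

\subsection{Bounding the Linear Process using Ridge Leverage Scores}
As in the analyses of linear prediction in \cite{Zhang03,AG18}, we measure a gradient by its ridge leverage score $\langle g(z),(\Sigma+\lambda I)^{-1}g(z)\rangle$. The mean of this score is $d_\lambda$. By independence of the samples,
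\begin{equation}\label{eq:leverage}
\E\big\|(\Sigma+\lambda I)^{-1/2}(P-P_n)g\big\|^2\le d_\lambda/n.
\end{equation}

\begin{proof}\textbf{(of Theorem \ref{thm:effective})}
Let $t=\log(2/\delta)$, let $\zeta$ be as in Lemma~\ref{lem:layers}, and put
\[
A=\frac{d_\lambda+t}{\gamma n}+\gamma\lambda D^2+\Gamma_n+\xi,\qquad r=C_2A,
\]
where the universal constant $C_2$ is chosen below. Since $M\le1/\gamma$ and $t\ge\log2$, we have $\zeta\le CA$.

The second part of Lemma~\ref{lem:curvature} applies with $a=\langle g(z),w-\ws\rangle$, because $\gamma|a|\le\gamma M\le1$. It gives $R(w,z)\ge\gamma a^2/4$. Since $PR(w)\le\Ex(w)$, every $w\in K_r$ satisfies
\[
\langle w-\ws,\Sigma(w-\ws)\rangle\le\frac{4r}\gamma,\qquad\big\|(\Sigma+\lambda I)^{1/2}(w-\ws)\big\|^2\le\frac{4r}\gamma+\lambda D^2.
\]
Let $Z=\sup_{w\in K_r}\langle(P-P_n)g,w-\ws\rangle$. By continuity, the supremum may be taken over a countable dense subset. The Cauchy--Schwarz inequality and \eqref{eq:leverage} give
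\[
\E Z\le\sqrt{\left(\frac{4r}\gamma+\lambda D^2\right)\frac{d_\lambda}n}=\sqrt{(4r+\gamma\lambda D^2)\frac{d_\lambda}{\gamma n}}\le2\sqrt{rA}+A.
\]
Apply \eqref{eq:bousquet} with $b=M$, $v=4r/\gamma$ and $u=t$. With probability at least $1-e^{-t}$, it gives $Z\le C(\sqrt{rA}+A)$. This bound and \eqref{eq:linearized} hold together with probability at least $1-\delta$.

On this event, suppose that some $\hat w$ has $\hat\Ex(\hat w)\le\xi$ and $\Ex(\hat w)>r$. By continuity, the segment from $\ws$ to $\hat w$ contains a point $w$ with $\Ex(w)=r$. By convexity, $\hat\Ex(w)\le\xi$. Then \eqref{eq:linearized} gives
\[
C_2A=r\le8\xi+8Z+\zeta\le C(\sqrt{C_2}+1)A,
\]
where $C$ does not depend on $C_2$. This is impossible when $C_2$ is large enough. Every $\hat w$ in the statement has $\hat\Ex(\hat w)\le\xi$, and therefore $\Ex(\hat w)\le C_2A$.
\end{proof}

\appendix

\section{Lower Bound on the Risk of Empirical Minimizers}\label{sec:lower}

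We prove Theorem~\ref{thm:lower}. Let $t=\log(1/\delta)$, so that $s=d+t$. For each of the two summands of \eqref{eq:rate} we construct a problem on which, with probability at least $\delta$, the excess risk is at least a constant times the minimum of $B$ and that summand. The theorem follows by using the problem for the larger summand.

\subsection{Caps That the Sample Misses}\label{sec:caps}
This construction adapts that of \cite{Feldman16} to caps of variable depth. Let $\W$ be the Euclidean unit ball, and set $b=B/16$ and $\eta=B/(4M)$.

Take a maximal $\sqrt{2\eta}$-separated subset of the unit ball of $\R^{d-1}$. It is also a $\sqrt{2\eta}$-cover, so it has at least $(2\eta)^{-(d-1)/2}$ points. Lifting it to the upper hemisphere does not decrease distances. We obtain a finite set $V$ of unit vectors in $\R^d$ with
\[
|V|\ge(2M/B)^{(d-1)/2},\qquad\langle v,v'\rangle\le1-\eta\quad\text{for distinct }v,v'\in V.
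\]
Let $z$ be a random subset of $V$ that contains each vector independently with probability $q$, where $q$ is defined by $(1-q)^n=2\delta/|V|$. Put
\[
f(w,z)=b\,h(w,z)^2,\qquad h(w,z)=\max_{v\in z}\frac{(\langle v,w\rangle-1+\eta)_+}{\eta},
\]
with $h=0$ if $z$ is empty.

The function $h(\cdot,z)$ is convex, $(1/\eta)$-Lipschitz, and takes values in $[0,1]$ on $\W$. Hence $f(\cdot,z)$ is convex and $(2b/\eta)$-Lipschitz, with values in $[0,b]$. Since $\W$ has diameter $2$ and $4b/\eta=M$, condition \eqref{eq:regular} holds. Since $\alpha b\le1/2$, the map $u\mapsto e^{-\alpha bu^2}$ is concave and nonincreasing on $[0,1]$, and so $e^{-\alpha f(\cdot,z)}$ is concave. The loss is therefore $(\alpha,B,M)$-regular.

All losses vanish near the origin, so we may take $\ws=0$, and the gradients there are zero. For $v\in V$ we have $f(v,z)=b\mathbf 1\{v\in z\}$, so $\Ex(v)=bq$. If $v$ belongs to none of $z_1,\ldots,z_n$, then $v$ is an empirical minimizer. Such a vector exists with probability
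\[
1-(1-2\delta/|V|)^{|V|}\ge1-e^{-2\delta}\ge\delta.
\]
Finally, $d\ge2$ and $\delta\le1/4$ give $\log(|V|/(2\delta))\ge\frac d4\log(2M/B)+\frac t2$. Using $1-e^{-x}\ge\frac12\min\{1,x\}$, we conclude that
\[
bq\ge\frac b2\min\left\{1,\frac{\log(|V|/(2\delta))}n\right\}\ge\frac1C\min\left\{B,\frac{B(s+d\log(M/B))}n\right\}.
\]

\subsection{Noisy Coordinates}
Let $m\le d$ and $k\le n$ be positive integers, to be chosen below. Set
\[
b=\frac B4,\qquad\kappa=\max\left\{2\alpha b,\ \frac12\sqrt{\frac kn}\right\}\le\frac12.
\]
Let $\W=[-1,1]^m$, viewed as a subset of $\R^d$. Let $z=(i,y)$ be uniform on $\{1,\ldots,m\}\times\{-1,1\}$, and put
\[
f(w,z)=b\,(yw_i+\kappa w_i^2).
\]
As a function of $w_i$, the loss has first derivative at most $2b$ in absolute value, and second derivative $2b\kappa\ge\alpha(2b)^2$. Hence it is $(\alpha,B,B)$-regular, and so also $(\alpha,B,M)$-regular. Its excess risk is $\Ex(w)=b\kappa\|w\|^2/m$.

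Let $n_i$ be the number of samples with index $i$, and let $S_i$ be the sum of their signs. Call $i$ \emph{biased} if $n_i\ge1$ and $(S_i/n_i)^2\ge k/(8n)$. For a biased index, every empirical minimizer satisfies
\[
\hat w_i^2=\min\left\{1,\frac{S_i^2}{4\kappa^2n_i^2}\right\}\ge\frac{k}{32\kappa^2n},
\]
where we used $\kappa^2\ge k/(4n)$. If at least $m/72$ indices are biased, then
\begin{equation}\label{eq:noisy}
\Ex(\hat w)\ge\frac{bk}{2304\,\kappa n}=\frac1{4608}\min\left\{\frac k{\alpha n},\,B\sqrt{\frac kn}\right\}.
\end{equation}

We give two choices of $(m,k)$ for which this event has probability at least $\delta$. Both use the Paley--Zygmund inequality: a sum $S$ of $\ell\ge1$ independent signs has $\E S^4\le3\ell^2$, so $S^2\ge\ell/2$ with probability at least $1/12$.

\begin{enumerate}
\item Take $m=k=\min\{d,n\}$. For each $i$, we have $1\le n_i\le4n/m$ with probability at least $1-1/e-1/4\ge1/3$. If also $S_i^2\ge n_i/2$, then $i$ is biased. The expected fraction of biased indices is thus at least $1/36$. This fraction is at most $1$, so it is at least $1/72$ with probability at least $1/72\ge\delta$.

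\item Take $m=1$ and $k=\min\{n,\lfloor t/\log24\rfloor\}$, which is positive because $\delta\le1/72$. Split the sample into $k$ blocks, each of size at least $n/(2k)$. By symmetry, the signs in a block sum to at least $\sqrt{n/(4k)}$ with probability at least $1/24$. This happens in all blocks with probability at least $24^{-k}\ge\delta$. In that case $(S_1/n)^2\ge k/(4n)$, so the only index is biased.
\end{enumerate}

Since $\lfloor t/\log24\rfloor\ge t/7$ and $\max\{d,t/7\}\ge s/8$, one of the two choices has $k\ge\min\{n,s\}/8$. Using $1/\alpha\ge B$ in the case $s>n$, the right side of \eqref{eq:noisy} is then at least
\[
\frac1C\min\left\{B,\ \frac s{\alpha n},\ B\sqrt{\frac sn}\right\}.
\]
This completes the proof of Theorem~\ref{thm:lower}.\qed

\end{document}
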